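# Error Bounds for Adaptive Fraud Detection: A Counterexample and a Short Proof under Frozen Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fraud detector AdaptFD of Tang and Wong iteratively scores the users, items and ratings of a rating network. Its main theorem bounds the error after $i$ rounds by $\rho^i$ for users and ratings and by $\rho^{i-1}$ for items, where $\rho=(1+z)/(2z)$ and $z$ is a normalization constant. This theorem is false as stated, so it cannot be proved at full strength. With $z=2$ and default values updated as means, all three bounds fail on a network of ten ratings for almost every choice of initial defaults. We give a short proof of the three bounds, with their original constants, for the variant that holds the smoothing terms fixed and clips quality to $[-1,1]$. For the unmodified algorithm, we prove the bounds with an added drift term, and we prove geometric convergence from every positive start when $z\ge12$.

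## 1 Introduction

Many fraud detectors for rating platforms define the reliability of users and the quality of items in terms of each other, and then iterate. An error bound independent of the network makes such a method scalable, since it limits the number of passes over the data. Tang and Wong [9, Theorem 3] state such a bound for AdaptFD.

However, AdaptFD recomputes its smoothing weights and default values from the current scores. This feedback can make convergence arbitrarily slow, and the stated bound does not hold. We therefore refute it and prove corrected versions.

Our contributions are as follows, with default values always updated as means in AdaptFD:

- We show that the stated bound fails for every $z\ge2$. For $z=2$, no geometric rate below 1 holds on all networks (Theorem 5).
- We prove the three stated bounds when the smoothing terms are frozen and quality is clipped (Theorem 2). The proof is one Lipschitz estimate. It needs no preliminary lemmas on the first iteration, and it also shows that the limit exists and is unique.
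- For AdaptFD itself, we bound the error in terms of the drift of the smoothing terms (Proposition 3). For $z\ge12$ and a positive start, we obtain a bound with no drift term and rate $0.95$ (Theorem 4).

## 2 Related Work

### 2.1 Iterative Scoring on Rating Networks

AdaptFD builds on the bias and prestige scores of Mishra and Bhattacharya [6] and on Rev2 [4]. The closest earlier statement is Theorem 1 of FairJudge [3], the precursor of Rev2. It gives bounds of the same form with $\rho=3/4$, after a separate lemma for the first iteration. The priors of FairJudge stay fixed during a run, and our counterexamples do not concern it.

The proofs for [9] are in an online appendix that we were unable to consult. Our refutation concerns the statement and does not depend on them.

### 2.2 Contraction Arguments

Li et al. [5] bound the error of trust scores by combining a contraction in the maximum norm with a domain of diameter one. Saúde et al. [8] formulate this for compositions of Lipschitz maps. Theorem 2 uses their method, which rests on Banach's theorem [1]. Proposition 3 follows Ostrowski's estimate for perturbed contractions [7] (see also [2]). What we add is the counterexamples and the estimates specific to AdaptFD.

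## 3 Problem Formulation

### 3.1 Preliminaries

A rating network has finite sets of users $\mathcal U$, items $\mathcal P$ and ratings $\mathcal R$. A rating $r=(u,p)$ has a value $w(r)\in[-1,1]$. The ratings of user $u$ and of item $p$ form nonempty sets $\mathcal R_u$ and $\mathcal R_p$. We write $\operatorname{avg}$ for the arithmetic mean and $\|\cdot\|$ for the maximum norm.

Fix $z\ge2$ and put $\rho=(1+z)/(2z)\le 3/4$. The natural choice is $z=2$, the least constant that scales every difference of two numbers in $[-1,1]$ back into that interval.

Given a positive integer $\sigma$ and $\lambda>0$, let $\gamma_u=\min(1,|\mathcal R_u|/\sigma)$ and
$$(a_u,b_u,c_u)=\frac{(\gamma_u,\,1,\,\lambda\gamma_u)}{\gamma_u+1+\lambda\gamma_u}.$$
These weights are positive and sum to 1, and $a_u\le\frac12$. Finally, let $S(r)=(3-w(r))/2$ and $S_u=\sum_{r\in\mathcal R_u}S(r)\ge1$.

### 3.2 Metrics

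The scores are **quality** $Q(p)\in[-1,1]$, **trustworthiness** $T(r)\in[0,1]$ and **fairness** $F(u)\in[0,1]$. A *smoothing vector* $s=(\beta,q,t,f)$ consists of item weights $\beta_p\in[0,1]$ and defaults $q\in[-1,1]$ and $t,f\in[0,1]$.

One round $\Phi_s:(T,F)\mapsto(T',F')$ computes, for $r=(u,p)$,
$$Q(p)=\operatorname{clip}_{[-1,1]}\Big(\operatorname{avg}_{r\in\mathcal R_p}T(r)w(r)+\beta_pq\Big),\tag{1}$$
$$D(r)=\frac{w(r)-Q(p)}{z},\qquad B(u)=\operatorname{avg}_{r\in\mathcal R_u}D(r),\tag{2}$$
$$G(r)=a_uF(u)+b_u\big(1-|D(r)|\big)+c_u\big(1-|B(u)|\big),\tag{3}$$
$$T'(r)=(1-\beta_p)G(r)+\beta_pt,\tag{4}$$
$$F'(u)=\frac{\sum_{r\in\mathcal R_u}S(r)T'(r)+f}{S_u+1}.\tag{5}$$

**AdaptFD** sets $\beta_p=1-\operatorname{avg}_{\mathcal R_p}T$ before each round. It then replaces $q,t,f$ by the means of $Q,T',F'$. For this $\beta$ the clipping is inactive, because
$$Q(p)=\operatorname{avg}_{r\in\mathcal R_p}\big(T(r)w(r)+(1-T(r))q\big).\tag{6}$$
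Thus (1)–(5) are Eqs. (9)–(12) of [9]. That paper suggests the mean for $q$ and does not specify the updates of $t$ and $f$. Our refutation remains valid for any updates with $t\in[\min T',\max T']$ and $f\in[\min F',\max F']$.

Superscript $i$ on a score or default marks its value after round $i$. A start is *positive* if $t^0$, $f^0$ and all entries of $T^0$ and $F^0$ are positive.

**Claim** ([9, Theorem 3]). *For AdaptFD and every $i\ge1$,*
$$\|F^\infty-F^i\|\le\rho^i,\qquad\|T^\infty-T^i\|\le\rho^i,\qquad\|Q^\infty-Q^i\|\le\rho^{i-1}.\tag{7}$$

In [9], $F^\infty,T^\infty,Q^\infty$ are called the true values. If (7) holds, they must be the limits of the run.

## 4 Methodology

This section presents the positive results. All proofs are in the Appendix.

### 4.1 The Frozen Algorithm

*Frozen AdaptFD* chooses a smoothing vector $s$ once and iterates $\Phi_s$. The weights $\beta_p$ may still differ between items. They can be set from the degrees or taken from a few preliminary rounds of AdaptFD.

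The limit depends on $s$. If $s$ comes from a fixed point of AdaptFD, the uniqueness in Theorem 2 shows that the frozen algorithm converges to that same point.

### 4.2 Error Bound Analysis

**Lemma 1.** *For every smoothing vector $s$, the map $\Phi_s$ sends the cube $[0,1]^{\mathcal R\cup\mathcal U}$ into itself. If two inputs are at distance $\delta$, their qualities are within $\delta$ and their outputs are within $\rho\delta$.*

**Theorem 2.** *For every network, every $z\ge2$, all $\sigma,\lambda$ and every $s$, the map $\Phi_s$ has a unique fixed point $(T^\infty,F^\infty)$ in the cube. Let $Q^\infty$ be its quality vector. Frozen AdaptFD satisfies all three bounds (7) from every start.*

The next statement allows the smoothing vector to change, so it covers AdaptFD itself.

**Proposition 3.** *Suppose that round $j$ uses the smoothing vector $s^j$. Fix any smoothing vector $s$, and let $T^\infty,F^\infty,Q^\infty$ be as in Theorem 2. Put*
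$$\eta_j=\|s^j-s\|,\qquad e_i=\rho^i+2\sum_{j=1}^i\rho^{i-j}\eta_j.$$
*Then for $i\ge1$,*
$$\|F^\infty-F^i\|\le e_i,\qquad\|T^\infty-T^i\|\le e_i,\qquad\|Q^\infty-Q^i\|\le e_{i-1}+2\eta_i.$$

If $s^j\to s$, these are errors relative to the limit of the run. The proposition does not assert that $s^j$ converges.

### 4.3 Training Convergence Analysis

By Lemma 1, frozen AdaptFD has $\|F^i-F^{i-1}\|\le\rho^{i-1}$. It therefore meets the stopping test of [9] with tolerance $\epsilon$ once $\rho^{i-1}<\epsilon$.

For the unmodified algorithm, a larger $z$ weakens the feedback enough to give a bound independent of the network.

**Theorem 4.** *Let $z\ge12$. On each network, AdaptFD converges from all positive starts to one common limit. Let $m$ be the least of $t^0$, $f^0$ and the entries of $T^0,F^0$, and put $i_0=\lceil121\ln(1/m)\rceil$. For $i>i_0$, the errors in $Q^i$, $T^i$ and $F^i$ are at most $2\cdot0.95^{\,i-i_0}$.*

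## 5 Counterexamples

We now answer two questions, again with proofs in the Appendix.

- **RQ1.** Does AdaptFD satisfy (7)?
- **RQ2.** Is it enough to freeze only the defaults $q,t,f$?

### 5.1 Failure of the Claim (RQ1)

For $d\ge1$, the network $N_d$ has two users. User $u_+$ gives $+1$ to $2d^2$ items, and user $u_-$ gives $-1$ to $d$ other items. Put $\theta=2d/(2d+1)$.

**Theorem 5.** *Run AdaptFD on $N_d$ from a positive start, with any $\sigma,\lambda$ and any $z\ge2$.*

*(a) The scores converge: $T^i\to1$, $F^i\to1$, and each quality tends to the rating of its item.*

*(b) If $T^0\equiv t^0$, then $\|T^\infty-T^i\|\ge1-2^it^0$.*

*(c) If $z=2$ and $f^0<1$, then for every $0<\mu<\theta$, each of the three errors in (7), divided by $\mu^i$, tends to infinity.*

With $t^0=0.1$, part (b) gives an error of at least $0.8>\rho$ after one round. So the Claim fails for every $z\ge2$.

Part (c) shows that the failure is not due to an unlucky start. The network $N_2$ has ten ratings and $\theta=4/5>3/4$. Draw the defaults uniformly at random, and initialize the scores either to their defaults or to 1. Then all three bounds fail with probability one, even if multiplied by a constant. Since $\theta\to1$ as $d\to\infty$, no other rate below 1 works on all networks when $z=2$.

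### 5.2 Freezing Only the Defaults (RQ2)

**Proposition 6.** *Take a network with one rating, of value $+1$, and let $z=2$. Fix $(q,t,f)=(0,\frac12,1)$, start from $T^0=t$ and $F^0=f$, and update $\beta$ as in AdaptFD. Then $T^i\to1$ and $1-T^i=\Theta(1/i)$.*

Hence the adaptive weight $\beta$ alone can destroy geometric convergence.

## 6 Conclusion

The error bound stated for AdaptFD is false. With the smoothing terms frozen and quality clipped, it holds with its original constants and has a short proof. The unmodified algorithm satisfies it up to a drift term, and converges geometrically from positive starts when $z\ge12$.

We have not determined whether AdaptFD converges on every network when $2\le z<12$. We have also not measured how freezing, or increasing $z$, affects detection accuracy.

## Appendix

The only outside result used is Banach's theorem: a self-map of a nonempty closed subset of $\mathbb R^n$ with Lipschitz constant below 1, in some norm, has a unique fixed point. When two computations are compared, a star marks the second and $\Delta$ denotes their difference.

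### A.1 Proofs of Lemma 1 and Theorem 2

Since $|Q|\le1$ and $z\ge2$, we have $|D|,|B|\le1$. So (3)–(5) are convex combinations of numbers in $[0,1]$, and the cube is preserved.

Averaging, clipping and taking absolute values do not increase distances, and $|w|\le1$. For inputs at distance $\delta$, this gives $\|\Delta Q\|\le\delta$ and $\|\Delta D\|,\|\Delta B\|\le\delta/z$. As $a_u\le\frac12$,
$$|\Delta G(r)|\le\Big(a_u+\frac{1-a_u}{z}\Big)\delta\le\rho\delta.$$
Steps (4) and (5) only average with constants, so $\|\Delta T'\|,\|\Delta F'\|\le\rho\delta$. This proves Lemma 1.

Banach's theorem now gives the unique fixed point. The cube has diameter 1, so $(T^i,F^i)$ is within $\rho^i$ of that point. Since $Q^i$ is computed from $T^{i-1}$, it is within $\rho^{i-1}$ of $Q^\infty$. ∎

### A.2 Proof of Proposition 3

Compare two rounds whose inputs are within $\delta$ and whose smoothing vectors are within $\eta$. We have $|\Delta(\beta_pq)|\le2\eta$. Hence $\|\Delta Q\|\le\delta+2\eta$, and then $\|\Delta G\|\le\rho\delta+\eta$ because $z\ge2$. By (4),
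$$\Delta T'(r)=(1-\beta_p)\Delta G(r)+\beta_p\Delta t+\big(t^*-G^*(r)\big)\Delta\beta_p.\tag{8}$$
So $\|\Delta T'\|\le\rho\delta+2\eta$, and by (5) the same bound holds for $\|\Delta F'\|$.

Apply this to round $i$ and the fixed point of $\Phi_s$. Since $e_0=1$ and $e_i=\rho e_{i-1}+2\eta_i$, the three bounds follow by induction. ∎

### A.3 Proof of Theorem 4

Regard AdaptFD as a map on states $(T,F,t,f,q)$. Let $K$ be the set of states whose $T,F,t,f$ entries all lie in $[\frac45,1]$.

*Entering $K$.* Suppose these entries are all at least $h$, where $0<h\le\frac45$. As $|D|,|B|\le\frac16$,
$$G\ge h+(1-a_u)\big(\tfrac56-h\big)\ge h+\tfrac1{60}.$$
Since $1-\beta_p\ge h$, Eq. (4) gives $T'\ge\frac{61}{60}h$. Since $S_u\ge1$, Eq. (5) gives $F'\ge\frac{121}{120}h$. The new $t$ and $f$ are means and obey the same bounds. So $K$ is invariant. As $\ln\frac{121}{120}\ge\frac1{121}$, the state lies in $K$ after $i_0$ rounds.

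*Contraction on $K$.* Use the distance
$$\delta=\max\big(\|\Delta T\|,\|\Delta F\|,|\Delta t|,|\Delta f|,|\Delta q|/3\big).$$
On $K$ we have $\beta_p\le\frac15$ and $G\in[\frac45,1]$. By (6),
$$|\Delta Q(p)|=\big|\operatorname{avg}_{\mathcal R_p}(w-q^*)\Delta T+\beta_p\Delta q\big|\le2.6\,\delta.$$
Thus the new defaults satisfy $|\Delta q|/3\le0.87\delta$, and
$$\|\Delta G\|\le\big(\tfrac12+\tfrac12\cdot\tfrac{2.6}{12}\big)\delta\le0.61\delta.$$
Using $|t^*-G^*|\le\frac15$ and $|\Delta\beta_p|\le\delta$ in (8), we get
$$\|\Delta T'\|\le\big(\tfrac45\cdot0.61+\tfrac15+\tfrac15\big)\delta\le0.9\delta.$$
Then (5) gives $\|\Delta F'\|\le0.95\delta$, and the means $t,f$ inherit these bounds.

The map is therefore a $0.95$-contraction of $K$, which has diameter $\frac23$. After round $i\ge i_0$, the state is within $\frac23\cdot0.95^{\,i-i_0}$ of the unique fixed point in $K$. For $i>i_0$, the error in $Q^i$ is at most $2.6\cdot\frac23\cdot0.95^{\,i-1-i_0}\le2\cdot0.95^{\,i-i_0}$. ∎

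### A.4 Proof of Theorem 5

Write $x=1-T$ and $y=1-F$, and let $n=2d^2+d$ be the number of ratings. Each item has one rating $r$, so $\beta_p=x(r)$. Eqs. (6) and (4) become
$$w(r)-Q^{i+1}(p)=x^i(r)\big(w(r)-q^i\big),\tag{9}$$
$$x^{i+1}(r)=T^i(r)\big(1-G^{i+1}(r)\big)+x^i(r)(1-t^i).\tag{10}$$

**(a)** Let $M_i$ be the largest of $1-t^i$, $1-f^i$ and the entries of $x^i,y^i$. By (9) and (3), $1-G^{i+1}\le M_i$. By (10) and (5), $M_{i+1}\le M_i$. Hence $T^i\ge m:=1-M_0>0$ for all $i$.

By (6), $q^{i+1}$ is a convex combination of $1$, $-1$ and $q^i$ in which both $1$ and $-1$ have weight at least $\kappa:=m/n$. So $|w(r)-q^i|/z\le1-\kappa$ for $i\ge1$. Using $a_u\le\frac12$, then (10), then $S_u\ge1$, we obtain for $i\ge1$
$$1-G^{i+1}\le\big(1-\tfrac\kappa2\big)M_i,\qquad x^{i+1}\le\big(1-\tfrac{m\kappa}2\big)M_i,\qquad y^{i+1}\le\big(1-\tfrac{m\kappa}4\big)M_i.$$
Thus $M_i\to0$. By (9), each quality tends to its rating, and so $q^i\to(2d^2-d)/n=2\theta-1$.

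**(b)** Eq. (4) gives $T^{i+1}(r)\le T^i(r)+t^i$, so $\max(\|T^i\|,t^i)$ at most doubles in each round. Hence $T^i\le2^it^0$, while $T^\infty\equiv1$ by (a).

**(c)** Let $\xi_i$ be the mean of $x^i$ over the ratings of $u_-$, and write $a=a_{u_-}$. These ratings have $S=2$, so (5) gives
$$y^i(u_-)\ge\theta\xi_i\qquad(i\ge1).\tag{11}$$
Their deviations all have the same sign. By (9), both $|B(u_-)|$ and their mean $|D|$ in round $i+1$ therefore equal $\xi_i(1+q^i)/2$. Drop the last term of (10) and average over these ratings:
$$\xi_{i+1}\ge(1-M_i)\Big(a\,y^i(u_-)+(1-a)\frac{1+q^i}{2}\,\xi_i\Big).\tag{12}$$

Since $f^0<1$, induction with (5) shows that $y^i>0$ and $f^i<1$ for all $i\ge1$. So $\xi_i>0$ for $i\ge2$ by (12). Substitute (11) into (12), and use $M_i\to0$ and $(1+q^i)/2\to\theta$:
$$\liminf_{i\to\infty}\frac{\xi_{i+1}}{\xi_i}\ge a\theta+(1-a)\theta=\theta.$$
Hence $\xi_i/\mu^i\to\infty$ for $0<\mu<\theta$. Finally, (a), (11) and (9) give
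$$\|T^\infty-T^i\|\ge\xi_i,\qquad\|F^\infty-F^i\|\ge\theta\xi_i,\qquad\|Q^\infty-Q^{i+1}\|\ge(1+q^i)\xi_i,$$
and $1+q^i\to2\theta>0$. ∎

### A.5 Proof of Proposition 6

Write $x_i=1-T^i$. Eq. (4) gives $x_1\in[\frac14,\frac34]$. For $i\ge1$, Eq. (5) gives $1-F^i=x_i/2$. Also $Q^{i+1}=T^i$, so $|D|=|B|=x_i/2$ in round $i+1$, and hence $1-G^{i+1}=x_i/2$. By (4),
$$x_{i+1}=(1-x_i)\frac{x_i}2+\frac{x_i}2=x_i-\frac{x_i^2}2.$$
Thus $x_i\in(0,1)$ and $1/x_{i+1}-1/x_i=1/(2-x_i)\in[\frac12,1]$. It follows that $x_i=\Theta(1/i)$. ∎
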